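# Smoothed sample complexity of convex multistage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study convex $T$-stage stochastic programs in which independent Gaussian noise of a fixed size is added to the linear cost of every stage. We assume compact decision sets, relatively complete recourse and a uniform Lipschitz condition. The costs may be linear or nonsmooth, and the data may be arbitrarily dependent across stages. For fixed $T$, noise level and confidence, we prove that $O(\epsilon^{-1}\log^{6(T-2)}(1/\epsilon))$ scenarios suffice to find an $\epsilon$-optimal first-stage decision of the perturbed problem. The exponent of $\epsilon$ cannot be improved in general, whereas the Sample Average Approximation method can need order $\epsilon^{-T/2}$ scenarios in the same model. The proof shows that the noise makes the Bellman operator an entire function of the cost-to-go. The bias of small scenario trees can then be removed by extrapolation.

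**Keywords** Stochastic programming · Sample complexity · Smoothed analysis · Scenario trees · Extrapolation

## 1 Introduction

We are concerned with the $T$-stage problem

$$\min_{x_1\in X_1}\big\{f(x_1):=F_1(x_1)+\eta\langle c_1,x_1\rangle+\mathcal Q_2(x_1)\big\},\tag{1}$$

where $\mathcal Q_{T+1}\equiv0$ and, for $t=T,\dots,2$,

$$\mathcal Q_t(x_{t-1},\xi_{[t-1]}):=\mathbb E\Big[\min_{x_t\in X_t}\big\{F_t(x_{t-1},x_t,\xi_t)+\eta\langle c_t,x_t\rangle+\mathcal Q_{t+1}(x_t,\xi_{[t]})\big\}\,\Big|\,\xi_{[t-1]}\Big].\tag{2}$$

The history of the data is $\xi_{[t]}=(\xi_1,\dots,\xi_t)$, with $\xi_1$ deterministic. The functions $F_t$ are convex in the decisions and equal $+\infty$ where a constraint is violated. The vectors $c_1,\dots,c_T$ are standard Gaussian, independent of each other and of the data. Each $c_t$ is revealed at stage $t$, before $x_t$ is chosen.

For $\eta=0$ this is the usual convex multistage program. For $\eta>0$ the cost vectors carry noise, in the spirit of the smoothed analysis of Spielman and Teng [15].

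The Sample Average Approximation (SAA) method replaces the process by a sampled scenario tree. For stagewise independent data, Shapiro [12] showed that about $\epsilon^{-2(T-1)}$ scenarios yield an $\epsilon$-optimal first-stage decision. Reaiche [10] proved that this exponent cannot be lowered for SAA with identical conditional sampling. Estimates of this type underlie the view that multistage programs are intractable as $T$ grows [14]. They leave open how much of the difficulty is due to the method, and how much to degenerate instances.

For dynamic stochastic approximation the exponent also grows with $T$, even under strong convexity [7]; see [17] for a related first-order method. Multilevel Monte Carlo reaches about $\epsilon^{-2}$ for nests of finite-dimensional conditional expectations [11, 16]. Şen, Hu and Kuhn [11] name an exponent independent of $T$ as the goal for multistage programs, where the nested objects are functions.

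We show that, for fixed $T$ and $\eta>0$ and under conditions (M1)–(M3) below, problem (1) can be solved with

$$O\big(\epsilon^{-1}\log^{6(T-2)}(1/\epsilon)\big)$$

scenarios. Thus the accuracy enters each additional stage through a logarithmic factor only. For fixed $T$, the constant is polynomial in the dimension, the Lipschitz constants and $1/\eta$. The method solves only ordinary SAA problems on trees of polylogarithmic size. We know of no published bound that is nearly linear in $1/\epsilon$ for a comparable class.

The main step is a structural result. Cost noise is well known to make an optimal value smooth in the *linear* cost [2]. We prove that it makes the Bellman operator entire in the *whole convex cost-to-go function*, in a norm that allows iteration over the stages.

Several tools are borrowed. The change of variables from the noise to the minimizer is used in objective perturbation [3] and in the study of weighted Monge–Ampère energies [1]. Richardson extrapolation for nested simulation is developed in [9], given an expansion of the bias. Markov's inequality is applied on a grid in [5], and to polynomials in $1/N$ in [4].

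Section 2 fixes the model. Section 3 proves the upper bound. Section 4 gives lower bounds for arbitrary methods and for SAA. Section 5 discusses the scope of the results, and the appendix contains two auxiliary lemmas.

## 2 Definition of the smoothed sample complexity

Let $T\ge3$ and $\eta>0$, and write $|\cdot|$ for the Euclidean norm. We impose the following conditions.

**(M1)** The sets $X_t\subset\mathbb R^n$ are nonempty, convex and compact. The diameter of $X_1$ is at most $D$, and $F_1$ is convex and $L$-Lipschitz on $X_1$.

**(M2)** For $t\ge2$, $F_t$ is a random lower semicontinuous function [13], convex on $X_{t-1}\times X_t$. On its domain, $|F_t|$ is bounded by an integrable function of $\xi_t$. For every $\xi_t$ and $x\in X_{t-1}$, some $y\in X_t$ has $F_t(x,y,\xi_t)<\infty$.

**(M3)** For $t\ge2$, if $F_t(x,y,\xi_t)<\infty$ and $x'\in X_{t-1}$, then there is $y'\in X_t$ with
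$$|y'-y|\le\Lambda|x'-x|,\qquad F_t(x',y',\xi_t)\le F_t(x,y,\xi_t)+L|x'-x|.$$

Let $\mathcal C$ be the class of these problems, for given $T,n,D,L,\Lambda,\eta$. Linear programs with bounded data, compact decision sets, fixed recourse matrices and relatively complete recourse are covered, since Hoffman's lemma [13] gives (M3). We put

$$H:=\max\{2,n,\Lambda,L/\eta\},\qquad R:=4H^T,$$

so that $R\ge16H\ge32$. The letter $C$ denotes absolute constants, and $v^*$ is the optimal value of (1).

A *sampling method* knows the sets $X_t$, the functions $F_t$, the parameters of $\mathcal C$ and the vector $c_1$. Its only access to the distribution is to extend an already generated history by an independent conditional draw of $(\xi_t,c_t)$. The histories form a tree, whose leaves are the *scenarios*.

**Definition 1** The *smoothed sample complexity* $N(\epsilon,\alpha;\mathcal C)$ is the least $N$ for which some sampling method uses at most $N$ scenarios and, on every instance in $\mathcal C$, returns $\bar x\in X_1$ with
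$$\mathbb P[f(\bar x)\le v^*+\epsilon]\ge1-\alpha.$$
The probability is over $c_1$, the sample and the method's randomization.

We use *independent conditional sampling*: each node of stage $t$ receives its own $N_{t+1}$ independent successors. The value function of such a node is

$$\hat Q_t(x):=\min_{y\in X_t}\Big\{F_t(x,y,\xi_t)+\eta\langle c_t,y\rangle+\frac1{N_{t+1}}\sum_{i=1}^{N_{t+1}}\hat Q^i_{t+1}(y)\Big\},\tag{3}$$

where the sum runs over the successors and is absent for $t=T$. The SAA method replaces $\mathcal Q_2$ in (1) by the average of $N_2$ independent copies of $\hat Q_2$.

## 3 The main result

We first expand the Bellman operator in a power series. From this we deduce that the bias of a tree is nearly a polynomial in the reciprocal of a branching factor, and we cancel it stage by stage. In Sections 3.1–3.3 all costs are divided by $\eta$, so that $\eta=1$ and $L\le H$.

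### 3.1 Differences of convex functions

Additive constants do not affect decisions. We therefore fix a base point in each decision set $X$ and normalize cost-to-go functions, including the $\hat Q_t$, to vanish there. Let $C_0(X)$ be the space of normalized continuous functions with the uniform norm. Let $\mathcal K(X)$ be the cone of its convex Lipschitz members. On $\mathcal D(X):=\mathcal K(X)-\mathcal K(X)$ define

$$\|u\|:=\inf\{\operatorname{Lip}(g)+\operatorname{Lip}(h):\ u=g-h,\ g,h\in\mathcal K(X)\}.$$

Then $\operatorname{Lip}(u)\le\|u\|$, with equality for convex $u$. By the Arzelà–Ascoli theorem, closed balls of this norm are compact in $C_0(X)$. So the norm, extended by $+\infty$, is lower semicontinuous on $C_0(X)$, and Jensen's inequality $\|\mathbb EU\|\le\mathbb E\|U\|$ holds.

Fix a stage $t$ and a value of $\xi_t$. Write $X=X_{t-1}$, $Y=X_t$ and $F=F_t(\cdot,\cdot,\xi_t)$, and let $x^0$ be the base point of $X$. For $g\in\mathcal K(Y)$ and $c\sim N(0,I_n)$, put

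$$V_g(x,c):=\min_{y\in Y}\{F(x,y)+g(y)+\langle c,y\rangle\},\qquad Bg(x):=\mathbb E[V_g(x,c)-V_g(x^0,c)].$$

The Bellman operator $B$ maps $\mathcal K(Y)$ into $\mathcal K(X)$ and is Lipschitz for the uniform norms. Condition (M3) gives

$$\operatorname{Lip}V_g(\cdot,c)\le H(1+|c|+\|g\|),\qquad\|Bg\|\le H(2H+\|g\|).\tag{4}$$

For $q\ge2$, the $L^q$ norm of $1+|c|$ is at most $1+\sqrt{nq}\le2H\sqrt{q/2}$. Set $R_{T+1}:=0$ and $R_t:=H(2H+R_{t+1})$, so that $R_t\le R$ for $t\ge2$. Backward induction in (3) yields, for all branching factors,

$$\mathbb E\big[\|\hat Q_t\|^q\,\big|\,\xi_{[t-1]}\big]^{1/q}\le R_t\sqrt{q/2},\qquad q\ge2.\tag{5}$$

### 3.2 The Bellman operator is entire

For $g\in\mathcal K(Y)$ and $r>0$, let

$$M_g(r):=3H\,(1+\|g\|+r+\sqrt n)\exp\big(2r\sqrt n+9r^2/2\big).$$

**Lemma 1** *Let $g,g_1,\dots,g_j\in\mathcal K(Y)$. For each $x\in X$, the function $\theta\mapsto B(g+\sum_i\theta_ig_i)(x)$ on $\mathbb R^j_+$ extends to an entire function $\beta(\cdot,x)$ on $\mathbb C^j$. If $\sum_i|z_i|\,\|g_i\|\le r$ and $\lambda\in\mathbb C$ has modulus one, then*
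$$\|\operatorname{Re}(\lambda\beta(z,\cdot))\|\le M_g(r).$$

*Proof* Fix $x,x'\in X$ and let $x_s:=x+s(x'-x)$. For a function $v$ on $[0,1]$, write
$$\Delta_1v:=v(1)-v(0),\qquad\Delta_2v:=v(0)+v(1)-2v(1/2).$$

*Step 1: smooth data.* Suppose that $F$ is finite, smooth and convex on $\mathbb R^n\times\mathbb R^n$, and uniformly strongly convex in $y$. Suppose that $g$ and the $g_i$ are smooth, convex and Lipschitz on $\mathbb R^n$, and that $y$ ranges over $\mathbb R^n$. Put
$$\Phi_z(s,y):=F(x_s,y)+g(y)+\sum_iz_ig_i(y).$$
For $\theta\in\mathbb R_+^j$, let $v_\theta(s,c):=\min_y\{\Phi_\theta(s,y)+\langle c,y\rangle\}$.

The minimizer $y$ is related to $c$ by the diffeomorphism $c=-\nabla_y\Phi_\theta(s,y)$. The envelope theorem and the Schur complement formula give
$$\partial_sv_\theta=\partial_s\Phi_0,\qquad\partial_s^2v_\theta=\frac{\det\nabla^2\Phi_\theta}{\det\nabla_y^2\Phi_\theta},$$
where $\nabla^2$ is the Hessian in $(s,y)$. Let $\gamma(c):=(2\pi)^{-n/2}\exp(-\sum_lc_l^2/2)$, also for complex $c$, and define

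$$I_1(z):=\int_0^1\!\!\int_{\mathbb R^n}\partial_s\Phi_0\;\gamma(\nabla_y\Phi_z)\det\nabla_y^2\Phi_z\,dy\,ds,$$

$$I_2(z):=\int_0^1\!\!\int_{\mathbb R^n}\min\{s,1-s\}\,\gamma(\nabla_y\Phi_z)\det\nabla^2\Phi_z\,dy\,ds.$$

We bound the integrands on a polydisc $|z_i|\le\theta_i$ with $\sum_i\theta_i\operatorname{Lip}(g_i)\le r$. The real and imaginary parts of $\nabla_y\Phi_z-\nabla_y\Phi_\theta$ have lengths at most $2r$ and $r$. Hence
$$|\gamma(\nabla_y\Phi_z)|\le\omega(\nabla_y\Phi_\theta),\qquad\omega(c):=\gamma(c)\,e^{2r|c|+r^2/2}.$$

If $A_0,\dots,A_j$ are positive semidefinite, the polynomial $\det(A_0+\sum_iz_iA_i)$ has nonnegative coefficients. To see this, write each matrix as a sum of matrices $aa^\top$ and apply the Cauchy–Binet formula. So both determinants at $z$ are bounded in modulus by their values at $\theta$.

Changing variables from $y$ to $c=-\nabla_y\Phi_\theta$ in these majorants, we obtain

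$$|I_1(z)|\le\int\omega(c)\operatorname{TV}(v_\theta(\cdot,c))\,dc,\qquad|I_2(z)|\le\int\omega(c)\,\Delta_2v_\theta(\cdot,c)\,dc.\tag{6}$$

Here $\operatorname{TV}(v)=v(0)+v(1)-2\min v$ is the total variation of the convex function $v$. Both bounds are finite because $v_\theta$ grows at most quadratically in $c$. The integrands are thus dominated on every polydisc, so $I_1$ and $I_2$ are entire.

Since $\Delta_1v=\int_0^1v'\,ds$ and $\Delta_2v=\int_0^1\min\{s,1-s\}v''\,ds$, the same change of variables gives

$$I_l(\theta)=\mathbb E[\Delta_lv_\theta(\cdot,c)],\qquad\theta\in\mathbb R^j_+,\quad l=1,2.\tag{7}$$

*Step 2: general data.* Extend $g$ and the $g_i$ convexly to $\mathbb R^n$ with the same Lipschitz constants. For $\nu\ge1$, replace $F$ by its Moreau envelope
$$\min_{(\tilde x,\tilde y)\in X\times Y}\Big\{F(\tilde x,\tilde y)+\frac\nu2|x-\tilde x|^2+\frac\nu2|y-\tilde y|^2\Big\}.$$
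Convolve all these functions with smooth symmetric probability kernels of radius $1/\nu$. This changes them uniformly by $O(1/\nu)$, since the envelope has a $\nu$-Lipschitz gradient. Finally add $|y|^2/\nu$ to the smoothed envelope. Step 1 applies to the resulting data; call their value function $v_\theta^\nu$.

Let $h:=g+\sum_i\theta_ig_i$, $v_\theta(s,c):=V_h(x_s,c)$ and $\ell(c):=H(1+\|g\|+r+|c|)$. Inserting a minimizer of the original problem shows $v^\nu_\theta\le v_\theta+O(1/\nu)$. Both $V_h(\cdot,c)$ and $h+\langle c,\cdot\rangle$ are $\ell(c)$-Lipschitz, so completing the two squares shows $v_\theta^\nu\ge v_\theta-\ell(c)^2/\nu-O(1/\nu)$. Therefore, for each $\theta$,
$$\sup_s|v_\theta^\nu(s,c)-v_\theta(s,c)|=O\big((1+|c|^2)/\nu\big).$$

The right-hand sides of (6) and (7) consequently converge. By Montel's theorem, there are entire functions $I_1,I_2$ satisfying (6) and (7) for the original data.

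*Step 3: the norm.* Define $\beta(\cdot,x)$ as the function $I_1$ of the pair $(x^0,x)$. An entire function is determined by its values on $\mathbb R^j_+$. Hence, on every segment, $I_1(z)$ and $I_2(z)$ are the differences $\Delta_1$ and $\Delta_2$ of $\beta(z,\cdot)$.

Take $\theta_i=|z_i|$ and put
$$u:=\operatorname{Re}(\lambda\beta(z,\cdot)),\qquad\psi:=\int\omega(c)\,[V_h(\cdot,c)-V_h(x^0,c)]\,dc,\qquad a:=\int\omega(c)\ell(c)\,dc.$$
By (4), $\psi$ is convex and $a$-Lipschitz. The first bound in (6) shows that $u$ is $a$-Lipschitz. The second shows that $\psi+u$ is midpoint convex, hence convex. Writing $u=(\psi+u)-\psi$ gives $\|u\|\le3a$.

Finally, $3a\le M_g(r)$ follows from the Cauchy–Schwarz inequality and the Gaussian concentration bound $\mathbb Ee^{b|c|}\le e^{b\sqrt n+b^2/2}$ for $b\ge0$. □

**Proposition 1** *Assume (M1)–(M3) and $\eta=1$. For every $g\in\mathcal K(Y)$ there are symmetric $j$-linear maps $B^g_j:\mathcal D(Y)^j\to\mathcal D(X)$, $j\ge1$, with $\|B_j^g\|\le M_g(r)(e/r)^j$ for all $r>0$, such that*

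$$Bh=Bg+\sum_{j\ge1}B_j^g[h-g,\dots,h-g]\qquad\text{for all }h\in\mathcal K(Y).\tag{8}$$

*Proof* For $g_1,\dots,g_j\in\mathcal K(Y)$, set
$$B_j^g[g_1,\dots,g_j]:=\frac1{j!}\,\partial_{z_1}\cdots\partial_{z_j}\beta(0,\cdot).$$
This expression is real and symmetric. By the chain rule it is additive and positively homogeneous in each argument. It therefore extends uniquely to a multilinear map on $\mathcal D(Y)^j$.

Suppose all $\|g_i\|=1$. Cauchy's formula on the torus $|z_i|=r/j$ expresses the mixed derivative as $(j/r)^j$ times an average of functions $\operatorname{Re}(\lambda\beta(z,\cdot))$. Lemma 1 and $j^j/j!\le e^j$ give the stated bound for convex arguments. It extends to $\mathcal D(Y)$ by the definition of the norm.

If $h-g\in\mathcal K(Y)$, then (8) is the Taylor series of an entire function. For general $h$, this proves (8) for $h+\theta g$ whenever $\theta\ge1$. At each $x$, both sides extend to entire functions of $\theta\ge0$: the left by Lemma 1, and the right by the bound on $\|B_j^g\|$. They therefore agree at $\theta=0$. □

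We need three consequences. First, $M_g(1/H)\le39H(R+\|g\|)$. Since $R\ge16H$, the choice $r=1/H$ gives

$$\|B_j^g\|\le R\,(R+\|g\|)\,(R/2)^j.\tag{9}$$

Second, cut the segment from $g$ to $h$ into pieces of norm at most $1/R$ and apply (8) and (9) to each piece. This gives

$$\|Bg-Bh\|\le R^2\big(R+\max\{\|g\|,\|h\|\}\big)\|g-h\|,\qquad g,h\in\mathcal K(Y).\tag{10}$$

Third, let $P_d$ be the series (8) at $g=0$, truncated at degree $d$. There is an absolute constant $C_1\ge1$ such that, for $p\ge1$ and $d\ge C_1R^2p$,

$$\|Bh-P_dh\|\le e^{-p}\qquad\text{if }h\in\mathcal K(Y),\ \|h\|\le2R\sqrt p.\tag{11}$$

Indeed, with $r=4eR\sqrt p$ the $j$th term has norm at most $M_0(r)2^{-j}$, and $\log M_0(r)\le CR^2p$.

### 3.3 Dependence on one branching factor

Fix $\delta\in(0,1]$ and define

$$k:=\lceil\log_2(3T/\delta)\rceil,\qquad p:=4\log(14\cdot2^kR^{4T+4}),\qquad d:=\lceil C_1R^2p\rceil,$$

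$$m:=\lceil32R^{4T+2}d^4\rceil,\qquad\bar N:=4(T+1)k^2m,\qquad\mathcal I:=\{2m,\dots,\bar N\}.$$

Since $T\le R$ and $k\le d\le CR^4\log(e/\delta)$, we have $m\ge(T+1)k^2$ and

$$\bar N\le H^{CT^2}\log^6(e/\delta).\tag{12}$$

For a family $u=(u_N)_{N\in\mathcal I}$ in $\mathcal D(X)$, consider all representations

$$u_N=\sum_{j=1}^ka_j\,(m/N)^j+2^{-k}\rho_N,\qquad a_j,\rho_N\in\mathcal D(X).\tag{13}$$

Let $[\![u]\!]$ be the infimum of $\sum_j\|a_j\|+\max_N\|\rho_N\|$ over these representations. Closed balls of this norm are compact in $C_0(X)^{\mathcal I}$. So it is also lower semicontinuous and satisfies Jensen's inequality.

As $m/N\le1/2$, a power $(m/N)^j$ with $j>k$ can be placed in the remainder. Expanding products term by term therefore gives, for every bounded $j$-linear map $A$,

$$\big[\!\big[(A[u_N,\dots,u_N])_N\big]\!\big]\le\|A\|\,[\![u]\!]^j.\tag{14}$$

The next lemma bounds the bias created by sampling at one node.

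**Lemma 2** *Let $G,G_1,G_2,\dots$ be i.i.d. in $\mathcal K(Y)$, with $(\mathbb E\|G\|^q)^{1/q}\le R\sqrt{q/2}$ for all $q\ge2$. Let $\bar G_N$ be the average of $G_1,\dots,G_N$. Then $u_N:=\mathbb E[B\bar G_N]-B(\mathbb EG)$ satisfies $[\![u]\!]\le R^{-4T}$.*

*Proof* Conditional expectations of $G$ on finite partitions keep the moment bounds and approximate $G$ in $L^1(C_0(Y))$. The operator $B$ is Lipschitz for the uniform norm, and $[\![\cdot]\!]$ is lower semicontinuous. We may thus assume that $G$ takes finitely many values.

Let $G':=G\,\mathbf 1\{\|G\|\le2R\sqrt p\}$. The moment bound with $q=p$ gives $\mathbb P[G\ne G']\le e^{-p}$. With $q=4$ it then gives
$$(\mathbb E\|G-G'\|^2)^{1/2}\le\sqrt2\,Re^{-p/4}.$$
By (10) and the Cauchy–Schwarz inequality, replacing $G$ by $G'$ changes each of the two terms of $u_N$ by at most $3R^4e^{-p/4}$. Together with (11), this shows that for every $N\ge1$

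$$\big\|u_N-\big(\mathbb E[P_d\bar G'_N]-P_d(\mathbb EG')\big)\big\|\le7R^4e^{-p/4}=2^{-k-1}R^{-4T}.\tag{15}$$

Expand $\mathbb EB_j^0[\bar G_N',\dots,\bar G_N']$ as a sum over $j$-tuples of indices. The expectation of a term depends only on which indices coincide. A pattern with $l$ distinct indices has total weight
$$N^{-j}\,N(N-1)\cdots(N-l+1).$$
This is a polynomial in $1/N$ of degree at most $j$. Its constant term is one if $l=j$ and zero otherwise. By independence, the pattern with $l=j$ has expectation $B_j^0[\mathbb EG',\dots,\mathbb EG']$. Hence there are $\pi_1,\dots,\pi_d\in\mathcal D(X)$ with
$$\mathbb E[P_d\bar G'_N]-P_d(\mathbb EG')=\sum_{j=1}^d\pi_jN^{-j}\qquad\text{for all }N\ge1.$$

By (4), $\|u_N\|\le2H(2H+R)\le R^2/4$. So by (15) the last sum has norm at most $R^2/2$ for all $N$. Lemma 4 of the appendix, with $s=1$ and $a=4d^2$, gives $\|\pi_j\|\le R^2(8d^4)^j$. Consequently
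$$[\![u]\!]\le\sum_{j\ge1}R^2\Big(\frac{8d^4}m\Big)^j+\frac12R^{-4T}\le\frac{16R^2d^4}m+\frac12R^{-4T}\le R^{-4T}.\qquad\square$$

A bias of this form keeps its form when it passes through an earlier stage.

**Lemma 3** *Let $g,g_N\in\mathcal K(Y)$ satisfy $\|g\|\le R$ and $[\![(g_N-g)_N]\!]\le1/R$. Then*
$$[\![(Bg_N-Bg)_N]\!]\le R^4\,[\![(g_N-g)_N]\!].$$

*Proof* Put $\kappa:=[\![(g_N-g)_N]\!]$. By (8), (9) and (14), the left-hand side is at most $2R^2\sum_{j\ge1}(R\kappa/2)^j\le2R^3\kappa$. □

### 3.4 Extrapolated scenario trees

Lemma 4, with degree $k$, $s=T$ and $a=2m$, provides weights $(w_N)_{N\in\mathcal I}$ such that

$$\sum_Nw_N=1,\qquad\sum_Nw_NN^{-j}=0\quad(1\le j\le k),\qquad W:=\sum_N|w_N|\le1+\frac1T.\tag{16}$$

They depend only on $T$, $H$ and $\delta$, and can be found by linear programming. From (13),

$$\Big\|\sum_Nw_Nu_N\Big\|\le W2^{-k}[\![u]\!].\tag{17}$$

Draw $N_3,\dots,N_T$ independently from the distribution $|w_N|/W$. Generate one second-stage node and a tree below it with these branching factors, and let $\hat Q_2$ be its value function (3). Attach to the tree the multiplier
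$$\sigma:=\prod_{t=3}^TW\operatorname{sign}(w_{N_t}),\qquad|\sigma|\le e.$$
We call $(\sigma,\hat Q_2)$ a *signed tree* with parameter $\delta$.

**Proposition 2** *For every instance in $\mathcal C$ and every $\delta\in(0,1]$, the function $\mathbb E[\sigma\hat Q_2]-\mathcal Q_2$ is $\eta\delta$-Lipschitz on $X_1$. All branching factors of the signed tree are at most $H^{CT^2}\log^6(e/\delta)$.*

*Proof* The second claim is (12). For the first we may take $\eta=1$.

For a function $g\in\mathcal K(X_t)$ depending on $\xi_{[t]}$, put $\mathcal T_tg:=\mathbb E[Bg\mid\xi_{[t-1]}]$, where $B$ is the operator of $F_t(\cdot,\cdot,\xi_t)$. Thus $\mathcal Q_t=\mathcal T_t\mathcal Q_{t+1}$. For deterministic branching factors define
$$\bar Q_t:=\mathbb E[\hat Q_t\mid\xi_{[t-1]}],\qquad U_t:=\mathcal T_2\cdots\mathcal T_{t-1}\bar Q_t.$$
The function $U_t$ depends on $N_{t+1},\dots,N_T$ only. Moreover, $U_2=\mathbb E\hat Q_2$ and $U_T=\mathcal Q_2$.

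Fix $2\le t\le T-1$ and $N_{t+2},\dots,N_T$, and let $N=N_{t+1}$ range over $\mathcal I$. Given $\xi_{[t]}$, the functions $\hat Q_{t+1}^i$ in (3) are i.i.d. with mean $\bar Q_{t+1}$. They are independent of $c_t$, and their law does not depend on $N$. We integrate over $c_t$ first. Then (5), Lemma 2 and Jensen's inequality give, almost surely,
$$[\![\bar Q_t-\mathcal T_t\bar Q_{t+1}]\!]\le R^{-4T}.$$

Now apply $\mathcal T_{t-1},\dots,\mathcal T_2$ in turn to both terms. The second term never depends on $N$, and its norm stays at most $R$ by (4) and (5). By Lemma 3 and Jensen's inequality, each application multiplies the bound by at most $R^4$. There are at most $T-3$ applications, so the bound stays below $1/R$, as Lemma 3 requires. Hence $[\![U_t-U_{t+1}]\!]\le1$, and (16) and (17) give
$$\Big\|\sum_{N_{t+1}}w_{N_{t+1}}U_t-U_{t+1}\Big\|\le W2^{-k}.$$

Multiply the expression inside the norm by $w_{N_{t+2}}\cdots w_{N_T}$, and sum over these indices and over $t$. The sum telescopes to $\mathbb E[\sigma\hat Q_2]-\mathcal Q_2$. Therefore
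$$\|\mathbb E[\sigma\hat Q_2]-\mathcal Q_2\|\le\sum_{t=2}^{T-1}W^{T-t}2^{-k}\le eT2^{-k}\le\delta.\qquad\square$$

### 3.5 The method and its complexity

Given $\epsilon>0$ and $\alpha\in(0,1)$, set

$$S:=\Big\lceil\frac{\eta D}{\alpha^2\epsilon}\Big\rceil,\qquad K:=\lceil2\cdot10^4H^{2T+1}S\rceil,\qquad\delta:=K^{-1/2},\qquad\mu:=\frac{\alpha\eta}{4\sqrt nD}.$$

Gradients and the uniform distribution on $X_1$ refer to its affine hull. Start from any $x^1\in X_1$, and do the following for $i=1,\dots,K$.

1. Draw $z^i$ uniformly from $X_1$ and put $\tilde x^i:=(1-1/K)x^i+z^i/K$.
2. Draw a fresh signed tree with parameter $\delta$. Let $\mathsf g^i$ be the gradient of $F_1+\eta\langle c_1,\cdot\rangle+\sigma\hat Q_2$ at $\tilde x^i$.
3. Let $x^{i+1}$ be the projection of $x^i-\frac8{\mu(i+1)}\mathsf g^i$ onto $X_1$.

Return $\bar x:=\frac2{K(K+1)}\sum_{i=1}^Ki\,x^i$. This averaging and the telescoping argument below follow [8]. Step 1 ensures that the gradient exists almost surely. For a linear program, step 2 consists of solving the deterministic equivalent of one tree and reading off its dual multipliers.

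By Lemma 5 of the appendix, applied to $(F_1+\mathcal Q_2)/\eta$, there is an event $\mathcal G$ determined by $c_1$, with $\mathbb P(\mathcal G)\ge1-\alpha/2$, on which some $x^*\in X_1$ satisfies

$$f(x)-v^*\ge\frac\mu2|x-x^*|^2\quad\text{for all }x\in X_1,\qquad f(x^*)=v^*.\tag{18}$$

Condition on such a $c_1$ and put $M:=L+\eta|c_1|+e\eta R$. By (4) and (5), $f$ is $M$-Lipschitz and $\mathbb E|\mathsf g^i|^2\le M^2$.

At almost every point, differentiation and expectation commute by dominated convergence. So Proposition 2 shows that the mean of $\mathsf g^i$, given $x^i$ and $\tilde x^i$, is within $\eta\delta$ of $\nabla f(\tilde x^i)$. By convexity and $|\tilde x^i-x^i|\le D/K$,
$$\langle\nabla f(\tilde x^i),x^i-x^*\rangle\ge f(x^i)-v^*-2MD/K.$$

Write $r_i:=\mathbb E|x^i-x^*|^2$ and $\varepsilon_i:=\mathbb Ef(x^i)-v^*$. From (18) and $\eta\delta|x^i-x^*|\le\frac\mu8|x^i-x^*|^2+2\eta^2\delta^2/\mu$ we get
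$$\mathbb E\langle\mathsf g^i,x^i-x^*\rangle\ge\frac{\varepsilon_i}2+\frac\mu8r_i-\tau,\qquad\tau:=\frac{2MD}K+\frac{2\eta^2}{\mu K}.$$
Since projections are nonexpansive, it follows that
$$i\,\varepsilon_i\le\frac\mu8\big[i(i-1)r_i-(i+1)i\,r_{i+1}\big]+\frac{8M^2}\mu+2i\tau.$$
Summing over $i$ gives $\mathbb Ef(\bar x)-v^*\le16M^2/(\mu K)+2\tau$.

Now average over $c_1$. We have $\mathbb EM^2\le9\eta^2R^2$ and $D\le\eta/(4\mu)$, so
$$\mathbb E\big[(f(\bar x)-v^*)\mathbf 1_{\mathcal G}\big]\le\frac{145\,\eta^2R^2}{\mu K}\le\frac{\alpha\epsilon}2.$$
By Markov's inequality, $\mathbb P[f(\bar x)>v^*+\epsilon]\le\alpha$. The method uses at most $K\bar N^{T-2}$ scenarios. In view of (12), we have proved the main result.

**Theorem 1** *Let $T\ge3$ and $\eta>0$, and let $\mathcal C$ be the class of problems (1)–(2) satisfying (M1)–(M3). Put $H=\max\{2,n,\Lambda,L/\eta\}$. For all $\epsilon>0$ and $\alpha\in(0,1)$,*

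$$N(\epsilon,\alpha;\mathcal C)\le H^{CT^3}\,S\,\log^{6(T-2)}(eS),\qquad S=\Big\lceil\frac{\eta D}{\alpha^2\epsilon}\Big\rceil,$$

*where $C$ is an absolute constant. The method above attains this bound.*

## 4 Further considerations

We first check that the exponent of $\epsilon$ in Theorem 1 is optimal. A standard two-point argument suffices, with piecewise linear costs and only one informative stage.

**Proposition 3** *If $\eta\le L/8$ and $\epsilon\le LD/64$, then $N(\epsilon,1/4;\mathcal C)\ge LD/(160\epsilon)$.*

*Proof* After scaling, $L=D=2$, $\eta\le1/4$ and $\epsilon\le1/16$. We use one coordinate. Take $X_1=[-1,1]$, $X_t=\{0\}$ for $t\ge2$, and
$$F_2=|x_1-\xi'|+\xi''x_1,$$
with all other $F_t$ equal to zero. Here $\xi'$ is uniform on $[-1,1]$, and $\xi''$ is an independent sign with mean $\pm\theta$, where $\theta:=2\sqrt\epsilon\le1/2$. Then
$$f(x)=\frac{1+x^2}2+(\eta c_1\pm\theta)x.$$

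With probability above $0.95$ we have $|\eta c_1|\le1/2$. In that case the two instances have disjoint sets of $\epsilon$-optimal solutions. A successful method therefore identifies the instance with probability at least $0.7$. So the two laws of its observations are at total variation distance at least $0.4$.

With $N$ scenarios the method sees at most $N$ copies of $\xi''$. Each has relative entropy $\theta\log\frac{1+\theta}{1-\theta}\le12\epsilon$. Pinsker's inequality gives $0.16\le6N\epsilon$, whence $N\ge1/(40\epsilon)$. □

Next we show that the noise alone does not give SAA an exponent independent of $T$. The balance between bias and variance below is the familiar one for smooth nested expectations; see [11].

**Proposition 4** *For every $T\ge3$ there are $\kappa_T>0$ and an instance satisfying (M1)–(M3), with $n=2$ and $\eta=1/8$, with the following property. Let $\epsilon<1/32$, and use independent conditional sampling with branching factors $N_2,\dots,N_T$. If the exact SAA solution is $\epsilon$-optimal with probability at least $3/4$, then*
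$$\prod_{t=2}^TN_t\ge\kappa_T\,\epsilon^{-T/2}.$$

*Proof* Write $x_t=(s_t,y_t)$ and $c_t=(c_t',c_t'')$. Take $X_1=[0,1]\times\{0\}$ and $X_t=\{|y|\le s\le1\}$ for $t\ge2$. Let $\xi_2,\dots,\xi_T$ be independent fair signs, and let $F_t=\xi_ty_{t-1}$ subject to $s_t=s_{t-1}$.

By backward induction, the value function of a node $v$ is $\xi_vy+a_vs$, where
$$a_v=\eta c_v'-|\eta c_v''+\bar\xi_v|+\bar a_v.$$
The bars denote averages over the successors and are zero at a leaf. Put $\phi(u):=\mathbb E|\eta c''+u|$. In the same way, $\mathcal Q_2(s,0)=as$ with $a:=-(T-1)\phi(0)$.

Choose $F_1=\frac12(s-\frac12)^2-as$. The SAA objective is $f+Zs$, where $Z$ is the average of $a_v-a$ over the second-stage nodes. With probability above $0.95$, the true minimizer lies in $[1/4,3/4]$. In that case the SAA solution is $\epsilon$-optimal exactly when $|Z|\le\sqrt{2\epsilon}$. Hence $\mathbb P[|Z|\le\sqrt{2\epsilon}]\ge0.7$.

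The variable $Z$ has an independent Gaussian summand of variance $\eta^2/N_2$, which forces $N_2\ge1/(C\epsilon)$. Also $\operatorname{Var}Z\le CT^2/N_2$, so Chebyshev's inequality gives $|\mathbb EZ|\le CT\sqrt\epsilon$.

The function $\phi$ is strongly convex on $[-1,1]$, and an average of $N$ fair signs has mean zero and variance $1/N$. Therefore
$$-\mathbb EZ\ge\frac1C\sum_{t=3}^T\frac1{N_t}.$$
It follows that $N_t\ge1/(CT\sqrt\epsilon)$ for every $t\ge3$. Multiplying these bounds and the bound on $N_2$ proves the claim. □

## 5 Discussion

Under (M1)–(M3), with a fixed number of stages and a fixed small level of Gaussian cost noise, the sample complexity is $1/\epsilon$ up to logarithmic factors. In this model, the growth of the accuracy exponent with $T$ is a feature of SAA. It comes from a bias that depends so regularly on the branching factors that one set of weights cancels it for every instance of the class.

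The result has three limitations.

- It concerns the perturbed problem. Approximating a given unperturbed problem would require $\eta$ to shrink with $\epsilon$, and the factor $H^{CT^3}$ would then cancel the gain. There is thus no conflict with [10].
- The noise of stage $t$ must be unknown before stage $t$. The proof does not cover a perturbation of all cost vectors drawn once in advance.
- The constant grows rapidly with $T$, so the bound is informative only for a fixed horizon and high accuracy. We have not tried to optimize it or the power of the logarithm, and we do not know whether a logarithmic factor is necessary.

## 6 Appendix: some technical lemmas

The first lemma is the dual form of a classical discretization argument [4, 5].

**Lemma 4** *Let $d,s,a$ be positive integers with $a\ge2(s+1)d^2$, and let $b:=2(s+1)d^2a$. For $0\le j\le d$ there are real numbers $\lambda_a,\dots,\lambda_b$ with*
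$$\sum_N|\lambda_N|\le(1+1/s)(2d^2a)^j$$
*such that $\sum_N\lambda_Nq(1/N)$ is the coefficient of degree $j$ of $q$, for every polynomial $q$ of degree at most $d$ with coefficients in a real vector space.*

*Proof* Let $q$ be real-valued, and let $A$ be the maximum of $|q|$ on $[0,1/a]$. Markov's polynomial inequality gives $|q'|\le2d^2aA$ on this interval. By iteration, $|q^{(j)}(0)|\le(2d^2a)^jA$.

Since $b\le a^2$, every point of the interval is within $1/b$ of some $1/N$ with $a\le N\le b$. Hence
$$A\le\max_N|q(1/N)|+\frac A{s+1},$$
that is, $A\le(1+1/s)\max_N|q(1/N)|$.

The coefficient of degree $j$ is thus a linear functional of the vector $(q(1/N))_N$, of norm at most $(1+1/s)(2d^2a)^j$ for the maximum norm. The Hahn–Banach theorem supplies the $\lambda_N$. The identity holds for monomials, so it holds for vector coefficients too. □

The second lemma quantifies the known fact that almost every linear tilt of a convex function on a compact convex set has quadratic growth. The proof uses the usual touching paraboloids.

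**Lemma 5** *Let $\varphi$ be continuous on a compact set $X\subset\mathbb R^n$ of diameter at most $D$. Let $\mu>0$ and $c\sim N(0,I_n)$. With probability at least $1-\mu D\sqrt n-\mu^2D^2/2$, there is $x_c\in X$ such that*

$$\varphi(x)+\langle c,x\rangle\ge\varphi(x_c)+\langle c,x_c\rangle+\frac\mu2|x-x_c|^2\qquad\text{for all }x\in X.\tag{19}$$

*Proof* Translate so that $0\in X$. The set $E$ of vectors $c$ admitting such a point is closed, and $x_c$ is unique. Define $\pi(c):=c+\mu x_c$ on $E$.

Adding (19) for $c$ and $c'$ gives $\langle c-c',x_c-x_{c'}\rangle\le-\mu|x_c-x_{c'}|^2$. So $\pi$ is $1$-Lipschitz. It is also onto $\mathbb R^n$. Indeed, if $x$ minimizes $\varphi-\frac\mu2|\cdot|^2+\langle q,\cdot\rangle$ over $X$, then (19) holds with $c=q-\mu x$ and $x_c=x$.

A $1$-Lipschitz map does not increase Lebesgue measure. Hence $\int_E\chi(\pi(c))\,dc\ge\int\chi(q)\,dq$ for every Borel function $\chi\ge0$. Take
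$$\chi(q):=\gamma(q)\exp(-\mu D|q|-\mu^2D^2/2).$$
Since $|\pi(c)-c|\le\mu D$, we have $\gamma(c)\ge\chi(\pi(c))$. Therefore
$$\mathbb P[c\in E]\ge\int\chi(q)\,dq\ge1-\mu D\sqrt n-\mu^2D^2/2.\qquad\square$$
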